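# A Short Proof of the Efficiency Bound for Linear Functionals of Nonparametric Regressions with Endogenous Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y=\mu^*(X)+\varepsilon$ with $\mathbb E[\varepsilon|W]=0$, where $\mu^*$ may be ill-posed and unidentified. Severini and Tripathi (2007) obtained the efficiency bound for $\mathbb E[\psi(X)\mu^*(X)]$ relative to submodels along which the structural function and the moment conditions can be differentiated. Their theorem requires that $\psi$ be the conditional mean given $X$ of a square integrable function of $W$, that the conditional error variance be bounded away from zero and infinity, and that the moment function have finite variance. We prove it under the same assumptions without inverting any operator. The closed form of the bound follows, under their domain conditions, by one substitution. Treating the support of $Y$ as unknown, we also construct the submodels whose existence the original proof takes for granted.

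Journal of Economic Literature Classification: C14

Keywords: Efficiency bounds, Instrumental variables, Parametric submodels, Tangent spaces

## 1. Introduction

An economist who estimates a demand curve by instrumental variables often wants a weighted average of the curve rather than the curve itself. The average may be estimable at rate $n^{1/2}$ when the curve is not, and its efficiency bound is then the natural benchmark for estimators. The setting is the model

$$Y=\mu^*(X)+\varepsilon,\qquad \mathbb E[\varepsilon|W]=0\ \text{ w.p.1},\tag{1.1}$$

where $X$ may be endogenous, $W$ is a vector of instruments, and $\mu^*$ is square integrable. The parameter of interest is $\theta^*:=\mathbb E[\psi(X)\mu^*(X)]$ for a known weight $\psi$.

Severini and Tripathi (2007), henceforth ST, found the bound for $\theta^*$ without requiring $\mu^*$ to be identified or well-posed.[^1] Their main result, Theorem 2.1, gives it as the squared norm of a projection, and their Theorem 2.2 gives a closed form. They differentiate (1.1) along a path and solve for the derivative of the structural function with a Moore–Penrose inverse. This inverse is unbounded in the ill-posed case, and its adjoint has to be worked out (their Lemma B.3). The closed form takes three more lemmas (2.2, B.4 and B.5). That solutions of the differentiated restriction are scores of actual paths is taken as given.

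Ai and Chen (2012) derive bounds for general sequential moment restrictions by orthogonalizing the moments and solving a variational problem, and Chen and Xie (2026) use that method to obtain closed forms in causal models. Chen and Santos (2018) study the tangent spaces of conditional moment models under further regularity conditions. The usual way to produce paths is to start with bounded scores and then show that these are dense among all admissible scores. Hristache and Patilea (2011) point out that this last step needs a proof. They give one, under an additional assumption, for models without unknown functions.

Our proof has three parts.

1. The derivative of $\theta^*$ is computed from any solution $\delta$ of $\mathbb E[\delta(W)|X]=\psi$, so nothing is inverted. This idea is not ours. It underlies the representation in Santos (2011) and the doubly robust moments in Bennett et al. (2023). Cui et al. (2024) use it to prove efficiency when the conditional expectation operator and its adjoint are both surjective.
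2. Every admissible score, bounded or not, is given a path directly. We tilt the true law without regard to (1.1) and then cancel the resulting error by shifting $Y$ on an event of probability $o(t^2)$. No density argument is needed. The tilt is standard (van der Vaart, 1998, Chapter 25), and changing a mean by moving a small mass a long way goes back to Bahadur and Savage (1956).
3. For the closed form we choose $\delta$ so that the function to be projected already lies in the tangent space. No projection has to be computed.

Parts 1 and 3, a few lines each, replace ST's proofs of their two theorems together with all the lemmas those proofs cite. Part 2 supplies the step they assume. We have not seen parts 2 and 3 used for this problem before. Below, the arguments of functions are usually omitted.

[^1]: Result numbers and comparisons refer to the 2007 working paper. We have not compared the proofs in the journal version, Severini and Tripathi (2012).

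## 2. Efficiency bounds for weighted averages

Let $\mathbb P$ be the law of $(Y,X,W)$, and let $L_2$ be the space of $\mathbb P$-square integrable functions, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Its subspaces $L_2(X)$ and $L_2(W)$ consist of the functions of $X$ and of $W$. The operator $Ta:=\mathbb E[a|W]$ maps $L_2(X)$ into $L_2(W)$ and has adjoint $T'b=\mathbb E[b|X]$. We write $\mathcal D$, $\mathcal R$, $\mathcal N$ and $\mathrm{cl}$ for domain, range, null space and closure, and $P_{\mathcal A}$ for orthogonal projection onto $\mathcal A$. Put

$$\mu_0:=P_{\mathcal N(T)^\perp}\mu^*,\qquad \tilde\varepsilon:=Y-\mu_0,\qquad \Omega:=\mathbb E[\tilde\varepsilon^2|W],\qquad \mho:=1/\Omega,\qquad g:=\psi\mu_0-\theta^*.$$

The assumptions are those of ST.[^2]

**Assumption 2.1.** *$T'\delta^*=\psi$ for some $\delta^*\in L_2(W)$.*

**Assumption 2.2.** *$\Omega$ is bounded away from zero and infinity, and $g\in L_2$.*

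[^2]: ST leave $g\in L_2$ implicit. Without it the projection in their theorem is undefined.

Because $T(\mu^*-\mu_0)=0$, we have $\mathbb E[\tilde\varepsilon|W]=0$ and $\mathbb Eg=\langle\delta^*,T(\mu_0-\mu^*)\rangle=0$. Define $Af:=\mathbb E[\tilde\varepsilon f|W]$. The conditional Cauchy–Schwarz inequality shows that $A:L_2\to L_2(W)$ is bounded. For $f\in L_2$ and $b\in L_2(W)$,

$$\langle b,Af\rangle=\langle\tilde\varepsilon b,f\rangle,\qquad Ab=0,\qquad A(\tilde\varepsilon b)=\Omega b.\tag{2.1}$$

ST state their result in terms of $\dot{\mathcal M}:=\{f\in L_2(W)^\perp:Af\in\mathcal R(T)\}$. We work with

$$\mathcal S:=\{f\in L_2:Af\in\mathcal R(T)\}.$$

Since $A$ vanishes on $L_2(W)$, the space $\mathcal S$ is the orthogonal sum of $\dot{\mathcal M}$ and $L_2(W)$. Hence

$$\mathrm{cl}(\mathcal S)=\mathrm{cl}(\dot{\mathcal M})+L_2(W).\tag{2.2}$$

2.1. **Paths and scores.** The following definition spells out the differentiability used in ST's calculation.

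**Definition 2.1.** A *path* is a family $(\mathbb P_t,\kappa_t)$, indexed by $t$ in an open interval around zero, that equals $(\mathbb P,\mu_0)$ at $t=0$. The $\mathbb P_t$ are laws of $(Y,X,W)$ with densities $p_t$ relative to a common $\sigma$-finite measure $\nu$, the $\kappa_t$ are functions of $X$ in $\mathcal N(T)^\perp$, and $\mathbb E_t[Y-\kappa_t|W]=0$. The parameter along the path is $\theta_t:=\mathbb E_t[\psi\kappa_t]$.

The path is *regular*, with mean-zero score $s\in L_2$, if the following hold for some $a\in L_2(X)$.

(i) It is differentiable in quadratic mean:

$$\int\big(\sqrt{p_t}-\sqrt{p_0}-\tfrac12ts\sqrt{p_0}\big)^2d\nu=o(t^2),\qquad\|\kappa_t-\mu_0-ta\|=o(t).\tag{2.3}$$

(ii) The moments can be differentiated under the integral sign: for all bounded $b(W)$,

$$\frac{d}{dt}\Big|_{t=0}\mathbb E_t[b(Y-\kappa_t)]=\mathbb E[b(\tilde\varepsilon s-a)],\qquad\dot\theta:=\frac{d\theta_t}{dt}\Big|_{t=0}=\mathbb E[\psi(\mu_0s+a)].\tag{2.4}$$

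The *efficiency bound* $V$ is the supremum of the Cramér–Rao bounds $\dot\theta^2/\|s\|^2$ over regular paths, with $0/0:=0$. Section 2.3 shows that (ii) can be replaced by conditions on second moments.

**Lemma 2.1.** *Under Assumptions 2.1 and 2.2, every mean-zero $s\in\mathcal S$ is the score of a regular path.*

2.2. **The bound and its closed form.** The next statement contains ST's main theorem.

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, $V=\mathbb E\varphi^2$, where*

$$\varphi:=P_{\mathrm{cl}(\dot{\mathcal M})+L_2(W)}\big(\tilde\varepsilon P_{\mathrm{cl}(\mathcal R(T))}\delta^*+g\big).$$

*Moreover, $\varphi=P_{\mathrm{cl}(\mathcal S)}(g+\tilde\varepsilon\delta)$ for every $\delta\in L_2(W)$ with $T'\delta=\psi$.*

ST take the mean-zero elements of $\mathcal S$ to be the scores, and define the bound as the squared norm of $s\mapsto\dot\theta$ on their closure. With that definition, the proof of Theorem 2.1 in Appendix A is complete without Lemma 2.1. The lemma shows that this norm is also a supremum over actual submodels.

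Let $K:=T'\mho T$. Its Moore–Penrose inverse $K^+$ has domain $\mathcal R(K)+\mathcal R(K)^\perp$ and satisfies $KK^+f=f$ for $f\in\mathcal R(K)$. We need nothing else about it to obtain ST's Theorem 2.2.

**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold, and let $\psi$ and $T'\mho Ag$ belong to $\mathcal D(K^+)$. Then*

$$\varphi=\tilde\varepsilon\mho TK^+\psi+g-\tilde\varepsilon(I-\mho TK^+T')\mho Ag.\tag{2.5}$$

ST's Theorems 2.3 and 2.4, on $\int_{\mathrm{supp}(X)}\psi\mu^*\,dx$, follow in the same way. Keep the bounds on $\Omega$, let $X$ have a Lebesgue density $h$ that is positive a.e. on its support, and let $T'\delta=\psi/h$. Now $\theta_t=\langle\psi/h,\kappa_t\rangle$, so (2.3) gives $\dot\theta=\langle\psi/h,a\rangle$ in place of the second identity in (2.4). The proofs therefore apply with $(\psi/h,0)$ in place of $(\psi,g)$. Since $\tilde\varepsilon\delta\perp L_2(W)$, the bound is $\|P_{\mathrm{cl}(\dot{\mathcal M})}(\tilde\varepsilon\delta)\|^2$. It equals $\|\tilde\varepsilon\mho TK^+(\psi/h)\|^2$ when $\psi/h\in\mathcal D(K^+)$.

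2.3. **Other classes of paths.** Nothing in this subsection is needed for the results above. The proof of Theorem 2.1 gives the same bound for any class of regular paths in which every mean-zero element of $\mathcal S$ occurs as a score. Two such classes are of interest.

The first is obtained by replacing condition (ii) with conditions on second moments. Lemma B.1 shows that these imply (ii) and hold for the paths constructed in Lemma 2.1.

The second concerns supports. Model (1.1) does not restrict the support of $Y$, and our paths may enlarge it, whereas ST write their paths on the true support. Lemma B.2 gives paths with $\mathbb P_t\ll\mathbb P$ when $\mathbb E[|\tilde\varepsilon|\mid W]$ is bounded away from zero. This holds if $\mathbb E[|\tilde\varepsilon|^3\mid W]$ is bounded, because $\Omega^2\le\mathbb E[|\tilde\varepsilon|\mid W]\,\mathbb E[|\tilde\varepsilon|^3\mid W]$. Under Assumptions 2.1 and 2.2 alone, the formula for $V$ can fail if paths must stay within the true support.

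**Example 2.1.** Let $X$ be constant, $\psi=1$, and $W$ uniform on $(0,1)$. Given $W$, let $Y$ take the values $-W^2$ and $W^{-2}$ with mean zero. Then $\mu_0=0$, $\Omega=1$ and $\varphi=Y$, so $V=1$.

Suppose a regular path has $\dot\theta\ne0$ and stays within the true support, so that $Y\ge-1$. Let $t\to0$ from the side on which $u:=-\kappa_t\sim|\dot\theta t|$ is positive. With $C:=\{Y<-W^2\}$ we have $Y\ge-W^2-\mathbb 1_C$, so $\mathbb E_t[Y|W]=-u$ forces $\mathbb P_t(C|W)\ge u-W^2$. By (2.3), $\mathbb P_t$ is within $O(|t|)$ of $\mathbb P$ in total variation. Thus

$$\mathbb P_t(C)\ge\tfrac u2\,\mathbb P_t(W^2\le u/2)\ge\tfrac u2\big(\sqrt{u/2}-O(|t|)\big),$$

and the right side has order $|t|^{3/2}$. But $\mathbb P(C)=0$, so (2.3) requires $\mathbb P_t(C)=o(t^2)$. Hence every regular path within the true support has $\dot\theta=0$. □

## 3. Concluding Remarks

The proofs of Lemma 2.1 and Theorem 2.1 use only the upper bound on $\Omega$. Its lower bound is first needed for the closed form.

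Like ST's, our bound is relative to paths along which $\kappa_t$ is differentiable and passes through $\mu_0$, and the parameter $\theta_t$ is attached to the pair $(\mathbb P_t,\kappa_t)$. The restriction matters. Graham and Rotnitzky (2026) show that when all paths differentiable in quadratic mean are admitted, the tangent space can be larger and the functional can fail to be pathwise differentiable. We make no claim about that larger class, or about the existence of an estimator attaining $V$.

## Appendix A. Proofs

**Proof of Lemma 2.1.** Choose $a\in\mathcal N(T)^\perp$ with $Ta=As$, and set $\kappa_t:=\mu_0+ta$. For $t\neq0$, let $s_t$ be $s\mathbb 1\{|ts|\le1/4\}$ minus its mean, and put $q_t:=1+ts_t$. Then $\tfrac12\le q_t\le\tfrac32$, $q_t\to1$ pointwise, and $s_t\to s$ in $L_2$.

Under the law $\mathbb Q_t$ with $\mathbb P$-density $q_t$, the conditional mean of $Y-\kappa_t$ given $W$ is

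$$r_t:=\frac{\mathbb E[q_t(\tilde\varepsilon-ta)|W]}{\mathbb E[q_t|W]}=t\,\frac{A(s_t-s)-\mathbb E[(q_t-1)a|W]}{\mathbb E[q_t|W]}.\tag{A.1}$$

Boundedness of $A$ and dominated convergence give $\|r_t\|=o(t)$.

To remove this error, let $\pi_t:=|t|\,\|r_t\|+|t|^3=o(t^2)$. For small $t$, define $\mathbb P_t$ by drawing $(Y,X,W)$ from $\mathbb Q_t$ and then, independently with probability $\pi_t$, replacing $Y$ by

$$Y-r_t(W)/\pi_t+\xi.$$

Here $\xi$ is an independent standard normal variable, included only so that $\nu:=\mathbb P+\mathrm{Lebesgue}\otimes\mathbb P_{X,W}$ dominates every $\mathbb P_t$. The replacement leaves $(X,W)$ unchanged, and

$$\mathbb E_t[Y-\kappa_t|W]=r_t-\pi_t\,(r_t/\pi_t)=0.$$

It remains to check regularity. We have $(\sqrt{q_t}-1)/t=s_t/(1+\sqrt{q_t})\to s/2$ in $L_2$, and

$$\int\big(\sqrt{p_t}-\sqrt{q_tp_0}\big)^2d\nu\le\int|p_t-q_tp_0|\,d\nu\le2\pi_t=o(t^2).$$

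This proves (2.3). Both sides of the first identity in (2.4) are zero, the right side because $As=Ta$. The second identity holds because

$$(\theta_t-\theta_0)/t=\mathbb E[\psi\mu_0s_t]+\mathbb E[q_t\psi a]\to\mathbb E[\psi(\mu_0s+a)].\qquad\square$$

**Proof of Theorem 2.1.** Take any $\delta$ with $T'\delta=\psi$, and let $\varphi_\delta:=P_{\mathrm{cl}(\mathcal S)}(g+\tilde\varepsilon\delta)$. If $s\in\mathcal S$ and $As=Ta$, then

$$\langle g,s\rangle+\langle\psi,a\rangle=\langle g,s\rangle+\langle\delta,As\rangle\overset{(2.1)}{=}\langle g+\tilde\varepsilon\delta,s\rangle=\langle\varphi_\delta,s\rangle.\tag{A.2}$$

The left side does not involve $\delta$, so all the $\varphi_\delta$ coincide. One admissible $\delta$ is $P_{\mathrm{cl}(\mathcal R(T))}\delta^*$, because $\mathcal R(T)^\perp=\mathcal N(T')$. Hence $\varphi_\delta=\varphi$ by (2.2).

Along a regular path, the first derivative in (2.4) is zero for every bounded $b$. Thus $As=Ta$, and (A.2) gives $\dot\theta=\langle\varphi,s\rangle$. By Cauchy–Schwarz, $V\le\|\varphi\|^2$.

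For the reverse inequality we may assume $\varphi\neq0$. Since $1\in\mathcal S$, we have $\mathbb E\varphi=\mathbb E[g+\tilde\varepsilon\delta]=0$, so $\varphi$ is a limit of mean-zero elements $s_k$ of $\mathcal S$. Each $s_k$ is a score by Lemma 2.1, and $\langle\varphi,s_k\rangle^2/\|s_k\|^2\to\|\varphi\|^2$. □

**Proof of Theorem 2.2.** The operator $K$ is self-adjoint and $\langle Ka,a\rangle=\mathbb E[\mho(Ta)^2]$, so $\mathcal R(K)^\perp=\mathcal N(K)=\mathcal N(T)$. Both $\psi$ and $T'\mho Ag$ lie in $\mathcal R(T')$ and are therefore orthogonal to this space. As they belong to $\mathcal D(K^+)$, they lie in $\mathcal R(K)$. Put

$$a:=K^+\psi+K^+T'\mho Ag,\qquad\delta:=\mho(Ta-Ag).$$

Then

$$T'\delta=Ka-T'\mho Ag=\psi,\qquad A(g+\tilde\varepsilon\delta)=Ag+\Omega\delta=Ta.$$

By the first equation and Theorem 2.1, $\varphi$ is the projection of $g+\tilde\varepsilon\delta$ onto $\mathrm{cl}(\mathcal S)$. By the second, $g+\tilde\varepsilon\delta$ already lies in $\mathcal S$. Hence $\varphi=g+\tilde\varepsilon\delta$, which is (2.5). □

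## Appendix B. Two Supplementary Results

These lemmas are used only in Section 2.3. Assumptions 2.1 and 2.2 are maintained.

**Lemma B.1.** *Let a path satisfy (2.3), and put $a_t:=(\kappa_t-\mu_0)/t$. If $\mathbb E_t[\tilde\varepsilon^2+\psi^2+g^2]=O(1)$ and $\mathbb E_ta_t^2\to\mathbb Ea^2$ as $t\to0$, then (2.4) holds. The paths constructed in Lemma 2.1 satisfy these conditions.*

**Proof of Lemma B.1.** Write $v_t:=\sqrt{p_t}$. By passing to subsequences, we may assume that $v_t\to v_0$ $\nu$-a.e. and $a_t\to a$ $\mathbb P$-a.s. Recall that a bounded sequence in $L_2(\nu)$ that converges a.e. also converges weakly to the same limit. Applied on $\{v_0>0\}$, this gives $\int(a_tv_t)(av_0)\,d\nu\to\mathbb Ea^2$. Expanding the square then shows that $a_tv_t\to av_0$ in $L_2(\nu)$.

Both moments in (2.4) have the form $\mathbb E_t[f+tka_t]$, with $(f,k)=(b\tilde\varepsilon,-b)$ or $(\psi\mu_0,\psi)$. Now

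$$\frac{\mathbb E_t[f+tka_t]-\mathbb Ef}{t}=\int\big(f(v_t+v_0)\big)\frac{v_t-v_0}{t}\,d\nu+\int(kv_t)(a_tv_t)\,d\nu.$$

In each integral the first factor converges weakly and the second converges in norm. The limit is therefore $\mathbb E[fs+ka]$, which is (2.4).

For the paths of Lemma 2.1, $a_t=a$ and $(X,W)$ has the same law as under $\mathbb Q_t$. The conditions on $a_t$, $\psi$ and $g$ follow from $q_t\le\tfrac32$ and $q_t\to1$. Finally,

$$\mathbb E_t\tilde\varepsilon^2\le2\mathbb E[q_t\tilde\varepsilon^2]+2\mathbb E[q_tr_t^2]/\pi_t+1=O(1),$$

because $\|r_t\|^2/\pi_t\le\|r_t\|/|t|\to0$. □

**Lemma B.2.** *If $\mathbb E[|\tilde\varepsilon|\mid W]\ge c>0$, then every mean-zero $s\in\mathcal S$ is the score of a regular path with $\mathbb P_t\ll\mathbb P$.*

**Proof of Lemma B.2.** Keep $a$, $\kappa_t$ and $q_t$ from the proof of Lemma 2.1. With $e_t:=Y-\kappa_t$ and $0/0:=0$, define

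$$\rho_t:=\frac{\mathbb E[q_te_t\mid W]}{\mathbb E[q_t|e_t|\mid W]},\qquad\tilde q_t:=q_t(1-\rho_t\operatorname{sgn}e_t).$$

Then $|\rho_t|\le1$, $0\le\tilde q_t\le3$, and $\mathbb E[\tilde q_te_t|W]=0$.

The numerator of $\rho_t$ is $o(t)$ in $L_2$ by (A.1). Its denominator is at least $c/4$ outside the event $\{|t|\,T(|a|)>c/2\}$, which has probability $o(t^2)$ because $T(|a|)\in L_2$. Hence $\|\rho_t\|=o(t)$.

It follows that the $\mathbb P$-densities $\bar q_t:=\tilde q_t/\mathbb E\tilde q_t$ are uniformly bounded for small $t$ and satisfy $(\bar q_t-1)/t\to s$ in $L_2$. Together with $\kappa_t$ they define a path. Its regularity is checked as in the proof of Lemma 2.1, with $\bar q_t$ and $(\bar q_t-1)/t$ in place of $q_t$ and $s_t$, and with no replacement step. □

## References

Ai, C. and X. Chen (2012): "The semiparametric efficiency bound for models of sequential moment restrictions containing unknown functions," *Journal of Econometrics*, 170, 442–457.

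Bahadur, R. R. and L. J. Savage (1956): "The nonexistence of certain statistical procedures in nonparametric problems," *Annals of Mathematical Statistics*, 27, 1115–1122.

Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis, and M. Uehara (2023): "Inference on strongly identified functionals of weakly identified functions," arXiv:2208.08291.

Chen, X. and A. Santos (2018): "Overidentification in regular models," *Econometrica*, 86, 1771–1817.

Chen, X. and H. Xie (2026): "On local overidentification and efficiency gains in modern causal inference and data combination," arXiv:2510.16683.

Cui, Y., H. Pu, X. Shi, W. Miao, and E. Tchetgen Tchetgen (2024): "Semiparametric proximal causal inference," *Journal of the American Statistical Association*, 119, 1348–1359.

Graham, E. and A. Rotnitzky (2026): "On local inference for functionals of ill-posed inverse problems," arXiv:2610.19350.

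Hristache, M. and V. Patilea (2011): "Semiparametric efficiency bounds for seemingly unrelated conditional moment restrictions," arXiv:1111.6428.

Santos, A. (2011): "Instrumental variable methods for recovering continuous linear functionals," *Journal of Econometrics*, 161, 129–146.

Severini, T. A. and G. Tripathi (2007): "Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors," Working Paper 2007-18, Department of Economics, University of Connecticut.

——— (2012): "Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors," *Journal of Econometrics*, 170, 491–498.

van der Vaart, A. W. (1998): *Asymptotic Statistics*, Cambridge University Press.
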